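# A two-scale limit for precise aggregate tracking by Piecewise Deterministic Markov Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ Piecewise Deterministic Markov Processes, controlled through their jump intensities, whose average consumption must follow a reference under a quadratic penalty of weight $\kappa_N\to\infty$. The population starts on target, and each agent can always consume more, or less, than the reference. If the reference cannot be followed with arbitrarily little switching, we prove that the optimal cost converges to the mean field value if and only if $\kappa_N=o(N^2)$.

At the critical scale $\kappa_N\asymp N^2$, the total tracking error is of the size of one agent's consumption. Under a non-resonance condition, the optimal cost then converges to the value of a two-scale problem, which couples the continuity equation with the invariant law of the error. The condition holds, for instance, when each mode has a constant power and the derivative of the reference is nonzero almost everywhere. A broadcast algorithm approaches this value. For on/off loads with such a reference and only a quadratic intensity cost, staying asymptotically within one load of the target costs exactly four times the mean field value.

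## 1 Introduction

This paper deals with aggregative stochastic control problems in which a large population has to deliver a prescribed total output. The standard example is demand dispatch, where the consumption of electric vehicles or thermostatic loads is steered along a profile requested by the grid [13, 14]. Séguret, Le Corre and Oudjane [18] model each agent as a Piecewise Deterministic Markov Process (PDMP) [8] controlled through unbounded jump intensities. Extending [17], they replace the $N$-agent problem by a Mean Field Control (MFC) problem and solve the latter by a stochastic Uzawa algorithm. In their application, tracking is enforced by a quadratic penalty with a large weight $\kappa$.

Such a replacement is well understood when the coupling does not depend on $N$. Convergence is proved in [12] for diffusions, in [6] for finite state spaces, in [16] for a smart charging model, and in [7] under an almost sure constraint on the empirical measure. Optimal rates for Lipschitz costs are obtained in [15], where cooperating particles are also shown to beat independent ones in dimension one. In all these results the limit is the MFC value.

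However, independent agents leave an error of order $\sqrt N$ in the total consumption. The MFC problem does not see this error, and it tracks the reference exactly at a finite cost $V_0$. We ask how precisely a finite population can track at that cost, and what it pays for more precision.

The obstruction comes from the jumps. The population makes about $N$ switches per unit time, and each one moves the total consumption by an amount of order one. To keep the error bounded, the intensities must react to it by amounts of order one, on the time scale $1/N$. These oscillations disappear from the continuity equation, but they remain in the strictly convex cost.

Our first contribution is to identify the resulting limit problem under a non-resonance condition (Theorem 2.1). The second is to show, without that condition, that $\kappa\asymp N^2$ is the exact threshold of validity of the MFC value whenever switching is unavoidable (Theorem 2.2). The third is a broadcast algorithm that, in the non-resonant case, asymptotically matches the best centralized control. We also solve an on/off example in closed form.

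The lower bound uses the occupation measure method of stochastic averaging [10, 11], and of its controlled versions [2]. Local time-average control problems were used by Cai, Rosenbaum and Tankov [4, 5] for tracking an Itô process with small costs. Mean field systems with a fast environment are studied in [1, 9]. The closest variational problem is the large deviation rate function of Yasodharan and Sundaresan [19], whose environment is a finite irreducible chain with its own transitions. Here the fast variable is an unbounded function of the agents' states, it jumps only when they do, and it need not be ergodic. The main difficulty is therefore the upper bound.

Section 2 states the problem and the results. Section 3 proves the lower bound and compares the two limit problems. Section 4 presents the algorithm and proves the main theorems. Section 5 treats the example. An approximation lemma is proved in the Appendix.

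**Notation.** Let $I$ be a finite set, $\mathcal X:=I\times[0,1]$ and $T>0$. For $x=(i,z)$ and $j\in I$, we write $x^j:=(j,z)$ and $\nabla_j\varphi(x):=\varphi(x^j)-\varphi(x)$. An intensity of jumping to $j$ is always non-negative and vanishes in mode $j$. We write $\langle\varphi,\nu\rangle$ for an integral over $\mathcal X$, $\|\nu\|$ for the total variation norm, and $y_\pm:=\max(\pm y,0)$. We set $\operatorname{sgn}0:=0$. Unless stated otherwise, $C$ depends only on the data.

## 2 Problem formulation and main results

### Motivation

Agent $n$ has state $X^n_t=(Y^n_t,Z^n_t)\in\mathcal X$, for instance a charging mode and a state of charge. A *control* consists of a filtered probability space, càdlàg adapted processes $X^1,\dots,X^N$ and predictable intensities $\alpha^n_j\in L^2(dt\otimes d\mathbb P)$ such that:

- $\dot Z^n_t=b(X^n_t)$;
- the jumps of $Y^n$ to $j$ have intensity $\alpha^n_j$;
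- two agents never jump simultaneously.

The planner may thus use the whole past of the population.

Let $p(t,x)$ be the consumption of an agent and $r(t)$ the reference per agent. Set $P:=p-r$. The empirical measure, the *imbalance* and the average individual cost are
$$\mu^N_t:=\frac1N\sum_n\delta_{X^n_t},\qquad \xi_t:=\sum_nP(t,X^n_t),$$
$$\mathcal G_N:=\frac1N\sum_n\Big[\int_0^T\Big(c(t,X^n_t)+\sum_jL(\alpha^n_j(t))\Big)dt+g(X^n_T)\Big].$$
For a penalty $W$, we consider the infimum over all controls
$$V_N(W):=\inf\mathbb E\Big[\mathcal G_N+\int_0^TW(\xi_t)\,dt\Big].\tag{2.1}$$
The tracking cost of [18], with weight $\kappa$, corresponds to $W_k(e):=ke^2$ with $k=\kappa/N^2$.

Set $\beta:=\partial_tP+b\,\partial_zP$ and $\Delta_j:=\nabla_jP$. Between jumps, $\xi$ moves at speed $N\langle\beta,\mu^N_t\rangle$. It jumps by $\Delta_j(t,x)$ when an agent in state $x$ switches to $j$.

### Problem formulation

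A weakly continuous curve $m$ of sub-probability measures solves $\mathrm{CE}(a,\chi)$, the continuity equation with intensities $a$ and killing rate $\chi$, if for all $\varphi\in C^1([0,T]\times\mathcal X)$ and all $t$,
$$\langle\varphi(t),m_t\rangle=\langle\varphi(0),m^0\rangle+\int_0^t\Big\langle\partial_s\varphi+b\,\partial_z\varphi+\sum_ja_j\nabla_j\varphi-\chi\varphi,\ m_s\Big\rangle ds .$$
Here $m^0$ is a given probability measure.

A pair $(m,\bar\alpha)$ is *feasible* if $\bar\alpha\in L^2(m_t\,dt)$, $m$ solves $\mathrm{CE}(\bar\alpha,0)$, and $\langle P(t),m_t\rangle=0$ for all $t$. The MFC value of exact tracking is
$$V_0:=\inf_{\text{feasible}}\mathcal G_0(m,\bar\alpha),\qquad \mathcal G_0(m,\bar\alpha):=\int_0^T\Big\langle c+\sum_jL(\bar\alpha_j),m_t\Big\rangle dt+\langle g,m_T\rangle .$$
The drift, the switching activity and the least total activity are
$$v_t:=\langle\beta(t),m_t\rangle,\qquad q_t:=\sum_j\langle\bar\alpha_j\Delta_j^2,m_t\rangle,\qquad q_*:=\inf_{\text{feasible}}\int_0^Tq_t\,dt .$$

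The two-scale problem has one more unknown, the local law $\rho_t$ of the imbalance.

**Definition 2.1.** Let $m$ be a curve of probability measures on $\mathcal X$. Let $(\rho_t)$ be a Borel family of probability measures on $\mathbb R$ with $\int_0^T\!\int e^2d\rho_t\,dt<\infty$. Let $\alpha_j(t,x,e)$ be intensities in $L^2(m_t\otimes\rho_t\,dt)$, and set $\bar\alpha:=\int\alpha\,d\rho_t$. The triple $(m,\rho,\alpha)$ is *admissible* if $m$ solves $\mathrm{CE}(\bar\alpha,0)$ and, for a.e. $t$ and all $h\in C^1_c(\mathbb R)$,
$$v_t\int h'\,d\rho_t+\sum_j\iint\alpha_j\,\big(h(e+\Delta_j)-h(e)\big)\,dm_t\,d\rho_t=0.\tag{2.2}$$
It is *non-resonant* if, in addition, $v_t\ne0$ for a.e. $t$.

By a cutoff argument, (2.2) extends to all $h\in C^1$ with $|h'(e)|\le C(1+|e|)$. Taking $h(e)=e$ gives
$$v_t+\sum_j\langle\bar\alpha_j\Delta_j,m_t\rangle=0,\tag{2.3}$$
that is, $\frac d{dt}\langle P,m_t\rangle=0$. By Assumption 4 below, $(m,\bar\alpha)$ is therefore feasible. By Fubini's theorem, (2.2) is equivalent to a level crossing identity of the type studied in [3]:
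$$-v_t\,\rho_t(de)=\Big[\sum_j\iint\alpha_j(t,x,e')\big(1_{\{e'+\Delta_j\ge e\}}-1_{\{e'\ge e\}}\big)m_t(dx)\rho_t(de')\Big]de.\tag{2.4}$$

Let $\mathcal G(m,\rho,\alpha)$ be defined as $\mathcal G_0$, with $\int L(\alpha_j)\,d\rho_t$ in place of $L(\bar\alpha_j)$. The two-scale problem is
$$V(W):=\inf_{\text{admissible}}\Big[\mathcal G(m,\rho,\alpha)+\int_0^T\!\!\int W\,d\rho_t\,dt\Big].\tag{2.5}$$
We denote by $V^*(W)$ the same infimum over non-resonant triples.

### General assumptions

The following assumptions hold throughout.

**Assumption 1.** $b\in C^1(\mathcal X)$ and $b(i,0)=b(i,1)=0$ for all $i$.

**Assumption 2.** $p$ and $r$ are $C^1$. There is $\delta>0$ such that $\min_iP(t,i,z)\le-\delta$ and $\max_iP(t,i,z)\ge\delta$ for all $(t,z)$. We fix $B\ge1$ that bounds $|P|$, $|\beta|$ and $|\Delta_j|$.

**Assumption 3.** $c$ and $g$ are continuous and non-negative. The function $L\in C^1(\mathbb R_+)$ is non-decreasing and $\lambda$-strongly convex, $L(0)=0$, and $L'$ is Lipschitz.

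**Assumption 4.** The initial states are deterministic, $\mu^N_0\to m^0$ weakly, and $\xi_0$ is bounded in $N$.

**Assumption 5.** $W=\omega^2$, where $\omega\ge0$ is Lipschitz and $\liminf_{|e|\to\infty}\omega(e)/|e|>0$.

**Remark 2.1.** The dynamics and the form of the costs are those of [18]. We have added the Lipschitz continuity of $L'$, the margin $\delta$, and a start on target. Assumption 3 gives $\lambda a^2/2\le L(a)\le C(1+a^2)$. Assumption 5 covers $W_k$ for $k>0$ and the squared distance to a bounded interval.

**Theorem 2.1.** *The value $V(W)$ is finite, and*
$$V(W)\le\liminf_NV_N(W)\le\limsup_NV_N(W)\le V^*(W).$$
*Assume moreover that*

*(NR) for a.e. $t$, no probability measure $\nu$ on $\mathcal X$ satisfies $\langle P(t),\nu\rangle=\langle\beta(t),\nu\rangle=0$.*

*Then the following assertions hold.*

*(i) $V_N(W)\to V(W)$, and Problem (2.5) has a solution.*

*(ii) Along asymptotically optimal controls, every limit in law of $(\mu^N,dt\,\delta_{\xi_t})$ is almost surely of the form $(m,dt\,\rho_t)$ for a solution $(m,\rho,\alpha)$ of (2.5).*

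*(iii) For every $\varepsilon_0>0$, there are parameters independent of $N$ for which Algorithm 1 is $\varepsilon_0$-optimal in (2.1) for all large $N$.*

The next theorem does not require (NR).

**Theorem 2.2.** *Let $c_0:=(\lambda/(2|I|B^2))^{1/2}$. There is $C$ such that, for all $k>0$,*
$$V_0+c_0\,q_*\sqrt k\le\liminf_NV_N(W_k)\le\limsup_NV_N(W_k)\le V_0+C(\sqrt k+k).\tag{2.6}$$
*If $q_*>0$ and $\kappa_N\to\infty$, then $V_N(W_{\kappa_N/N^2})$ converges to $V_0$ if and only if $\kappa_N/N^2\to0$. It tends to $+\infty$ if and only if $\kappa_N/N^2\to\infty$.*

**Remark 2.2.** Suppose that $p$ depends only on the mode. Then $\beta=-r'$, so (NR) holds if $r'\ne0$ a.e. By (2.3), $q_t$ is at least $|r'(t)|$ times the smallest nonzero gap between power levels. Hence $q_*>0$ whenever $r$ is not constant.

**Remark 2.3.** Condition (NR) cannot simply be dropped. Take $I=\{0,1\}$, $p=i$, $r\equiv1/2$ and $c=g=0$, with $\lfloor N/2\rfloor$ agents initially in mode 1. Then $V_N(W_k)$ equals $0$ for even $N$ and $kT/4$ for odd $N$, so it has no limit.

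## 3 Two-scale approach

We begin with a drift estimate, which is also used in Section 4.

**Lemma 3.1.** *Let $D$ be a bounded process of finite variation, with jumps of size at most $B+1$. Suppose that $D-\int\mathfrak b\,dt$ is a martingale with predictable quadratic variation $\int\mathfrak q\,dt$. Suppose also that, between two stopping times $\tau_1\le\tau_2\le T$,*
$$D\,\mathfrak b\le-c_1\Lambda|D|,\qquad\mathfrak q\le c_2\Lambda,$$
*for constants $c_1,c_2>0$ and a bounded process $\Lambda\ge0$. Then, with $C$ depending only on $B,c_1,c_2$,*
$$\mathbb E D_{\tau_2}^4+c_1\mathbb E\int_{\tau_1}^{\tau_2}\Lambda|D|^3dt\le\mathbb ED_{\tau_1}^4+C\,\mathbb E\int_{\tau_1}^{\tau_2}\Lambda\,dt .$$

*Proof.* The drift of $D^4$ is at most $4D^3\mathfrak b+C(1+D^2)\mathfrak q\le\Lambda(-c_1|D|^3+C)$. ∎

We say that an agent *pushes against $y$ at rate $a$* if it jumps with intensity $a$ to the first mode minimizing $p(t,\cdot,z)$ when $y>0$, and to the first maximizing mode when $y\le0$. Suppose that a group of $n$ agents does so, and let $\Pi$ be the sum of $P$ over the group. By Assumption 2, the drift of $\Pi$ due to these jumps is
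$$\le-a(n\delta+\Pi)\ \text{ if }y>0,\qquad\ge a(n\delta-\Pi)\ \text{ if }y\le0.\tag{3.1}$$

Under the *safe rule*, all agents push against $\xi$ at rate $2B/\delta$. Lemma 3.1 then applies to $\xi$ with $\Lambda=N$, and gives $\mathbb E\int_0^T|\xi|^3dt\le C$. Hence $V_N(W)$ is bounded in $N$.

**Theorem 3.1.** *(i) Consider a sequence of controls with $\mathbb E[\mathcal G_N+\int_0^T\xi^2dt]$ bounded. Along a subsequence, $(\mu^N,dt\,\delta_{\xi_t})$ converges in law to $(m,dt\,\rho_t)$, where $(m,\rho,\alpha)$ is a random admissible triple, and*
$$\mathbb E\,\mathcal G(m,\rho,\alpha)\le\liminf\mathbb E\,\mathcal G_N,\qquad\mathbb E\iint W\,d\rho_t\,dt\le\liminf\mathbb E\int W(\xi_t)\,dt .$$
*(ii) If $\mathbb E\int_0^T(\xi/N)^2dt\to0$, then $\liminf\mathbb E\,\mathcal G_N\ge V_0$.*

Applied to the safe rule, this theorem shows that $V(W)$ and $V_0$ are finite.

**Theorem 3.2.** *Every admissible triple satisfies, for a.e. $t$,*
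$$\Big(\int e^2d\rho_t\Big)\sum_j\Big\langle\int L(\alpha_j)\,d\rho_t-L(\bar\alpha_j),\ m_t\Big\rangle\ \ge\ \frac{c_0^2}4\,q_t^2.\tag{3.2}$$
*Moreover, $V_0+c_0q_*\sqrt k\le V(W_k)\le V_0+C(\sqrt k+k)$ for all $k>0$.*

### 3.1 Proof of Theorem 3.1

*Tightness.* Define random measures on $[0,T]\times\mathcal X\times\mathbb R$ by
$$M^N:=dt\,\mu^N_t(dx)\,\delta_{\xi_t}(de),\qquad\Phi^N_j:=dt\,\frac1N\sum_n\alpha^n_j(t)\,\delta_{X^n_t}(dx)\,\delta_{\xi_t}(de).$$
Their expected masses are bounded. We have $\mathbb EM^N(|e|>R)\le C/R^2$ and, by the Cauchy–Schwarz inequality, $\mathbb E\Phi_j^N(|e|>R)\le C/R$. These measures are thus tight.

For $\varphi\in C^1$, the process $\langle\varphi,\mu^N_t\rangle$ has a drift bounded in $L^2(dt\otimes d\mathbb P)$ and a martingale part of variance $O(1/N)$. Hence $\mu^N$ is tight, with continuous limit points. By Skorokhod's representation, we may assume that along a subsequence, almost surely, $\mu^N_t\to m_t$ uniformly in $t$, and $M^N\to M$ and $\Phi_j^N\to\Phi_j$ narrowly.

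Let $dt\,\rho_t(de)$ be the $(t,e)$-marginal of $M$. Testing with products $\varphi(x)\psi(t,e)$, and using the uniform convergence of $\mu^N$, gives $M=dt\,m_t(dx)\rho_t(de)$.

*Costs.* Let $L^*(y):=\sup_{a\ge0}(ay-L(a))$. Since $L$ is convex and superlinear, the functional
$$\mathcal I(\Phi|M):=\sup_{\psi\in C_b}\Big\{\int\psi\,d\Phi-\int L^*(\psi)\,dM\Big\}$$
equals $\int L(d\Phi/dM)\,dM$ if $\Phi\ll M$, and $+\infty$ otherwise. It is lower semicontinuous. Fenchel's inequality gives
$$\mathcal I(\Phi^N_j|M^N)\le\frac1N\sum_n\int_0^TL(\alpha^n_j)\,dt.$$
By Fatou's lemma, $\alpha_j:=d\Phi_j/dM$ exists and lies in $L^2(M)$ almost surely. The same lemma gives both cost inequalities and $\int e^2dM<\infty$.

*Constraints.* The martingale parts of $\langle\varphi,\mu^N\rangle$ vanish in the limit, so $m$ solves $\mathrm{CE}(\bar\alpha,0)$.

For $\psi\in C_c^1(0,T)$ and $h\in C^1_c(\mathbb R)$, apply Itô's formula to $N^{-1}\psi(t)h(\xi_t)$. It shows that
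$$\int\psi\,\beta\,h'\,dM^N+\sum_j\int\psi\,\big(h(e+\Delta_j)-h(e)\big)\,d\Phi^N_j$$
is the sum of a term $O(1/N)$ and a centered variable of variance $O(1/N)$. Its limit is therefore zero. Countable dense families of test functions give (2.2) almost surely, which proves (i).

For (ii), take a subsequence realizing the lower limit, which we may assume finite. Repeat the argument without the variable $e$. The limit satisfies $\int\langle P,m_t\rangle^2dt=0$, so it is almost surely a feasible pair. ∎

### 3.2 Proof of Theorem 3.2

*Lower bounds.* Take $h(e)=e^2/2$ in (2.2) and use (2.3):
$$\frac{q_t}2=-\sum_j\iint(\alpha_j-\bar\alpha_j)\,e\,\Delta_j\,dm_t\,d\rho_t .$$
By the Cauchy–Schwarz inequality,
$$q_t^2\le4|I|B^2\Big(\int e^2d\rho_t\Big)\sum_j\iint(\alpha_j-\bar\alpha_j)^2dm_t\,d\rho_t.$$
Strong convexity gives $\int L(\alpha_j)d\rho_t-L(\bar\alpha_j)\ge\frac\lambda2\int(\alpha_j-\bar\alpha_j)^2d\rho_t$, and (3.2) follows. By the arithmetic-geometric mean inequality,
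$$\mathcal G(m,\rho,\alpha)+k\iint e^2d\rho_t\,dt\ge\mathcal G_0(m,\bar\alpha)+c_0\sqrt k\int_0^Tq_t\,dt\ge V_0+c_0q_*\sqrt k .$$

*Upper bound.* We construct a density which, for each small jump size, is the level crossing density of a nearby distribution of starting points.

Take the probability density proportional to $(1+e^2)^{-2}$. Convolve it with a Schwartz probability density whose Fourier transform is supported in $[-1,1]$, and call the result $\rho^1$. It is bounded above and below by multiples of $(1+e^2)^{-2}$, so $\rho^1(e-e')\le C(1+e'^2)^2\rho^1(e)$.

Let $\phi$ be smooth, even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $|\varsigma|\le1$, define a real function $\Theta_\varsigma$ by $\Theta_0=0$ and
$$\widehat\Theta_\varsigma(y)=\Big(\frac{\mathrm i\varsigma y}{1-\exp(-\mathrm i\varsigma y)}-1\Big)\phi(y).$$
This transform and each of its derivatives are $O(|\varsigma|)$, so $|\Theta_\varsigma(e)|\le C|\varsigma|(1+e^2)^{-4}$. Hence $f_\varsigma:=\rho^1+\Theta_\varsigma*\rho^1$ satisfies
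$$|f_\varsigma-\rho^1|\le C|\varsigma|\rho^1,\qquad\int f_\varsigma=1,\qquad\int_0^1f_\varsigma(e-s\varsigma)\,ds=\rho^1(e).\tag{3.3}$$
The two identities are checked on Fourier transforms.

Let $(m,\bar\alpha)$ be feasible with $\mathcal G_0(m,\bar\alpha)\le V_0+1$. For $K$ larger than a constant $K_0$, set
$$\rho_t(de):=\frac1K\rho^1\Big(\frac eK\Big)de,\qquad\alpha_j:=\bar\alpha_j\,\frac{f_{\Delta_j/K}}{\rho^1}\Big(\frac eK\Big)\ge0 .$$
By (3.3), $\int\alpha_j\,d\rho_t=\bar\alpha_j$ and
$$\int\alpha_j\big(h(e+\Delta_j)-h(e)\big)d\rho_t=\bar\alpha_j\Delta_j\int h'\,d\rho_t .$$
A feasible pair satisfies (2.3), so this triple is admissible.

The difference $\alpha_j-\bar\alpha_j$ is centered under $\rho_t$ and bounded by $C\bar\alpha_j/K$. Since $L'$ is Lipschitz,
$$V(W_k)\le\mathcal G_0(m,\bar\alpha)+CK^{-2}+CkK^2 .$$
Take $K=\max(K_0,k^{-1/4})$ and minimize over the pair. ∎

## 4 Broadcast algorithm

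Fix an admissible triple $(m,\rho,\alpha)$. The feedback $\alpha(t,X^n_t,\xi_t)$ cannot be used directly, because $\alpha$ is only defined almost everywhere and $\rho_t$ need not be the only invariant law. We instead let the agents respond to a finite ergodic signal $\sigma_t$, and we lock $\xi_t$ onto this signal.

Two corrections are used. A small reserve of agents absorbs the accumulated error, up to a remainder of order one. The remainder is removed by slightly speeding up or slowing down the switching clock of the other agents. This changes the balance between the jumps and the drift $v_t$. Being a time change, it does not bias the signal.

**Definition 4.1.** A *scheme* consists of:

- a grid $S=\theta\mathbb Z\cap[-R,R]$, with $\theta\le1$ and $R\in\theta\mathbb N$, and a Borel family $(\pi_t)$ of probability vectors on $S$;
- intensities $\hat\alpha_j(t,x,\sigma)$ for $\sigma\in S$, and a rate $\chi(t,x)\ge0$, all $C^1$ in $(t,x)$;
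- Borel rates $G^\pm(t,\sigma)$, with $G^+(t,R)=G^-(t,-R)=0$ and all other values between two positive constants.

Given a scheme, let $\hat m$ be the solution of $\mathrm{CE}(\sum_\sigma\pi_t(\sigma)\hat\alpha(\cdot,\sigma),\chi)$ provided by Lemma A.1. Extend each function $h$ on $S$ to $\mathbb R$ by linear interpolation, and by constants outside $[-R,R]$. For a sub-probability measure $\nu$, define the generator
$$Q_t[\nu]h(\sigma):=\sum_j\big\langle\hat\alpha_j(t,\cdot,\sigma)\big(h(\sigma+\Delta_j)-h(\sigma)\big),\nu\big\rangle+\sum_\pm G^\pm(t,\sigma)\big(h(\sigma\pm\theta)-h(\sigma)\big).$$
Set $w:=\theta(G^+-G^-)$, and define the *defect*
$$\mathcal E(t,\sigma,\nu):=|w-v_t|+\theta^2(G^++G^-)+\big(\theta+1_{\{|\sigma|>R-B\}}\big)\sum_j\langle\hat\alpha_j(t,\cdot,\sigma),\nu\rangle .$$

The next lemma is proved in Appendix A.2.

**Lemma 4.1.** *For every $\varepsilon>0$ there is a scheme such that:*

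*(a) $\pi_tQ_t[\hat m_t]=0$ and $\|\hat m_t-m_t\|\le\varepsilon$ for all $t$;*

*(b) $\int_0^T\sum_{\sigma,j}\pi_t(\sigma)\langle L(\hat\alpha_j),\hat m_t\rangle dt\le\sum_j\iiint L(\alpha_j)\,dm_t\,d\rho_t\,dt+\varepsilon$;*

*(c) $\int_0^T\sum_\sigma\pi_t(\sigma)W(\sigma)\,dt\le\iint W\,d\rho_t\,dt+\varepsilon$;*

*(d) $\int_0^T\sum_\sigma\pi_t(\sigma)\,\mathcal E(t,\sigma,\hat m_t)^2dt\le\varepsilon^2$.*

The parameters of the algorithm are $H\ge1$, $\gamma\in[0,\frac12]$, $\eta\in(0,\frac14]$, and a scheme given by Lemma 4.1 with $\varepsilon:=\delta\eta/(10B)$. Fix $\psi_H\in C^2(\mathbb R)$ with bounded derivatives such that $|\psi_H|\le H$ and $|y-\psi_H(y)|\le|y|1_{\{|y|>H/2\}}$.

---

**Algorithm 1** Broadcast control

1. Put $\lceil\eta N\rceil$ agents in the *reserve*. The other $N'$ agents form the *main group* and are initially *active*. Choose the groups so that the initial empirical measure of the main group tends to $m^0$. Let $\hat\mu^N_t:=\frac1{N'}\sum_{n\text{ active}}\delta_{X^n_t}$, and set $\sigma_0=U_0=0$.

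2. The coordinator computes
$$D_t:=\xi_t-\sigma_t+U_t,\qquad u_t:=\gamma\operatorname{sgn}(v_t)\frac{\psi_H(D_t)-U_t}{2H},\qquad\dot U_t=N'v_tu_t,$$
$$\zeta_t:=\Big|\frac N{N'}\langle\beta,\mu^N_t\rangle-v_t\Big|+\mathcal E(t,\sigma_t,\hat\mu^N_t),\qquad a_t:=\frac{8B}\delta\Big(1+\frac{\zeta_t}\eta\Big),$$
and broadcasts $(\sigma_t,u_t,a_t,\operatorname{sgn}D_t)$.

3. An active agent jumps to $j$ with intensity $(1+u_t)\hat\alpha_j(t,X^n_t,\sigma_t)$. It *retires* at rate $\chi(t,X^n_t)$, after which it no longer switches.

4. When an active agent changes its consumption by $\Delta$, the point $\sigma_{t-}+\Delta$ is projected on $[-R,R]$. The result is rounded at random, without bias, to a neighbouring point of $S$, which becomes $\sigma_t$. The signal also jumps by $\pm\theta$ at rate $N'(1+u_t)G^\pm(t,\sigma_t)$.

5. Each reserve agent pushes against $D_t$ at rate $a_t$.

6. Let $\Pi_t$ be the sum of $P$ over the main group. From time $\tau:=\inf\{t:|\Pi_t|>\delta\eta N/4\}\wedge T$ on, all agents follow the safe rule.

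---

Intensities are evaluated at left limits. A partition as in line 1 exists by random sampling. The equation for $U$ gives $|U|\le H$, hence $|u|\le\gamma$. All intensities are bounded, so the algorithm defines a control.

An agent uses only its own state, its label and the broadcast. The coordinator needs four sums over the population: $\xi$, $\Pi$, $\langle\beta,\mu^N\rangle$ and $\sum_j\langle\hat\alpha_j(\cdot,\sigma_t),\hat\mu^N\rangle$.

**Lemma 4.2.** *Run the algorithm without line 6. Then $\hat\mu^N_t\to\hat m_t$ weakly, uniformly in $t$, in probability. For every bounded Borel $\psi\ge0$,*
$$\limsup_N\mathbb E\int_0^T\psi(t,\sigma_t)\,dt\le\frac1{1-\gamma}\int_0^T\sum_\sigma\pi_t(\sigma)\psi(t,\sigma)\,dt.\tag{4.1}$$

*Proof.* As in Section 3.1, $\hat\mu^N$ is tight with continuous limit points. The bounded functions $\nu^N_t(\sigma):=(1+u_t)1_{\{\sigma_t=\sigma\}}$ are tight for the weak topology of $L^2$. Let $(\tilde m,\nu)$ be a limit point, realized as an almost sure limit.

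We have $|\int_0^tv_su_s\,ds|\le H/N'$, and $u=0$ wherever $v=0$. Thus $u$ converges weakly to $0$, and $\nu_t$ is a probability vector for a.e. $t$.

The martingale argument of Section 3.1 shows that $\tilde m$ solves $\mathrm{CE}(\sum_\sigma\nu_t(\sigma)\hat\alpha(\cdot,\sigma),\chi)$. The signal has jump rates $N'(1+u_t)Q_t[\hat\mu^N_t]$. The same argument, applied to functions of $(t,\sigma_t)$ divided by $N'$, gives $\nu_tQ_t[\tilde m_t]=0$ for a.e. $t$.

All the matrices $Q_t[\cdot]$ lie in one compact convex set of irreducible generators. On this set, the invariant law is a Lipschitz function of the generator, by Cramer's rule. Lemma 4.1(a) and formula (A.1) then give
$$|\nu_t-\pi_t|\le C'\|\tilde m_t-\hat m_t\|\le C''\int_0^t|\nu_s-\pi_s|\,ds,$$
with constants depending on the scheme. By Gronwall's lemma, $\nu=\pi$ and $\tilde m=\hat m$. Inequality (4.1) follows because $1+u\ge1-\gamma$. ∎

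In the next lemma, $C$ does not depend on the triple or on the parameters, and $C_H$ depends in addition only on $\psi_H$.

**Lemma 4.3.** *Under Algorithm 1, $\mathbb P(\tau<T)\to0$ and $\mathbb E\int_\tau^T\xi^2dt\to0$. Moreover,*
$$\limsup_N\mathbb E\int_0^\tau\zeta^2dt\le C\eta^2,\qquad\limsup_N\mathbb E\int_0^\tau|D|^3dt\le C,\tag{4.2}$$
*and, if $\gamma>0$,*
$$\limsup_N\mathbb E\int_0^\tau|v|\,(\psi_H(D)-U)^2dt\le C_H\,\eta/\gamma.\tag{4.3}$$

*Proof.* Up to time $\tau$, the process coincides with that of Lemma 4.2. For the latter,
$$|\Pi_t|/N'\le|\langle P,\hat\mu^N_t\rangle|+B\big(1-\hat\mu^N_t(\mathcal X)\big).$$
The right-hand side converges uniformly, in probability, to a limit of at most $2B\varepsilon<\delta\eta/4$. Hence $\mathbb P(\tau<T)\to0$.

Similarly, the first term of $\zeta$ is asymptotically at most $C(\eta+\varepsilon)$. In the second term we may replace $\hat\mu^N$ by $\hat m$, and then apply (4.1) and Lemma 4.1(d). This proves the first bound in (4.2).

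*The process $D$.* Leave aside the jumps of the reserve. The drift of $D$ is then $N'$ times
$$\Big(\frac N{N'}\langle\beta,\mu^N\rangle-v\Big)+(1+u)(v-w)+(1+u)\sum_j\big\langle\hat\alpha_j\,\big(\sigma+\Delta_j-\operatorname{proj}(\sigma+\Delta_j)\big),\hat\mu^N\big\rangle,$$
where $\operatorname{proj}$ is the projection on $[-R,R]$. The jump of an active agent changes $D$ by at most $\theta$ if $|\sigma|\le R-B$, and by at most $B+1$ in any case. So this part of the dynamics has a drift of size at most $2BN\zeta$, and a quadratic variation rate of at most $CN\zeta$.

The sum of $P$ over the reserve is $D+\sigma-U-\Pi$. Before $\tau$, and for large $N$, it lies within $\delta\eta N/2$ of $D$. By (3.1), the reserve adds a drift towards $0$ of size at least $a\eta N\delta/2$. Its drift and its quadratic variation rate are at most $Ca\eta N$.

Since $2B\zeta\le a\eta\delta/4$, Lemma 3.1 applies on $[0,\tau]$ with $\Lambda=N(\eta+\zeta)$. For large $N$ it gives
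$$\mathbb ED_\tau^4+N\eta\,\mathbb E\int_0^\tau|D|^3dt\le C\xi_0^4+CN\eta .$$
This is the second bound in (4.2).

*The period after $\tau$.* The last estimate also gives $\mathbb E\xi_\tau^4=O(N)$. Lemma 3.1, applied to the safe rule on $[\tau,T]$, then bounds $\mathbb E\int_\tau^T|\xi|^3dt$ uniformly in $N$. Since $\mathbb P(\tau<T)\to0$, Hölder's inequality gives $\mathbb E\int_\tau^T\xi^2dt\to0$.

*The clock correction.* For $|U|\le H$, the function $(\psi_H(D)-U)^2$ and its first two derivatives in $D$ are bounded by $C_H$. Before $\tau$, its drift is thus at most
$$-\frac{N'\gamma}H|v|\,(\psi_H(D)-U)^2+C_HN(\eta+\zeta).$$
Integrating and dividing by $N$ proves (4.3). ∎

**Proposition 4.1.** *There is $C_*$, depending only on the data, with the following property. For every admissible triple and every $\varepsilon_0>0$, the parameters can be chosen independently of $N$ so that*
$$\limsup_N\mathbb E\,\mathcal G_N\le\mathcal G(m,\rho,\alpha)+\varepsilon_0,$$
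$$\limsup_N\Big(\mathbb E\int_0^TW(\xi_t)\,dt\Big)^{1/2}\le\Big(\iint W\,d\rho_t\,dt\Big)^{1/2}+\varepsilon_0+C_*\operatorname{Lip}(\omega).$$
*If the triple is non-resonant, the term $C_*\operatorname{Lip}(\omega)$ can be omitted.*

*Proof.* By Lemma 4.3, the period after $\tau$ does not contribute in the limit. By Lemmas 4.1(a) and 4.2, the costs involving $c$ and $g$ are asymptotically within $C\eta$ of those of $m$. The intensity cost of the reserve is at most $C\eta\,\mathbb E\int_0^\tau(1+a^2)dt$, which is asymptotically at most $C\eta$ by (4.2).

For active agents, use $L((1+u)y)\le(1+C\gamma)L(y)+C\gamma$, together with Lemmas 4.2 and 4.1(b). Altogether,
$$\limsup_N\mathbb E\,\mathcal G_N\le(1+C\gamma)\,\mathcal G(m,\rho,\alpha)+C(\gamma+\eta).$$

By (4.1) and Lemma 4.1(c),
$$\limsup_N\mathbb E\int_0^\tau W(\sigma_t)\,dt\le\frac1{1-\gamma}\Big(\iint W\,d\rho_t\,dt+\varepsilon\Big).$$
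By Minkowski's inequality, it remains to estimate $\mathbb E\int_0^\tau(\xi-\sigma)^2dt$, where $\xi-\sigma=D-U$.

In general, take $\gamma=0$ and $\eta$ small. Then $U=0$, and (4.2) provides $C_*$.

In the non-resonant case, write $D-U=(D-\psi_H(D))+(\psi_H(D)-U)$. For every $\underline v>0$, (4.2) and (4.3) give
$$\limsup_N\mathbb E\int_0^\tau(\xi-\sigma)^2dt\le\frac CH+8H^2\operatorname{Leb}\{t:|v_t|<\underline v\}+\frac{C_H\eta}{\gamma\underline v}.$$
Choose $H$ large, then $\gamma>0$ and $\underline v$ small, and finally $\eta$ small. ∎

We can now prove the main results.

*Proof of Theorem 2.1.* The values $V_N(W)$ are bounded and $e^2\le C(1+W(e))$. So Theorem 3.1(i) applies to any subsequence of asymptotically optimal controls, and gives the lower bound. Proposition 4.1 gives the upper bound.

Under (NR), every admissible triple is non-resonant, because $\langle P,m_t\rangle=0$. Hence $V^*(W)=V(W)$ and the values converge. The random triple of Theorem 3.1 then has expected total cost at most $V(W)$, so it is almost surely a minimizer. This proves (i) and (ii). Assertion (iii) is Proposition 4.1 applied to a minimizer. ∎

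*Proof of Theorem 2.2.* The lower bound in (2.6) follows from Theorems 2.1 and 3.2. The general case of Proposition 4.1 gives
$$\limsup_NV_N(W_k)\le V(W_{2k})+2C_*^2k,$$
and Theorem 3.2 yields the upper bound.

We now use (2.6) and the monotonicity of $V_N(W_k)$ in $k$. If $\kappa_N/N^2\to0$, the upper limit of the values is at most $V_0$. Since $\kappa_N\to\infty$, asymptotically optimal controls then satisfy $\mathbb E\int(\xi/N)^2dt\to0$, and Theorem 3.1(ii) gives convergence to $V_0$.

If $\kappa_N/N^2\ge k>0$ along a subsequence, the lower limit along it is at least $V_0+c_0q_*\sqrt k$. If $\kappa_N/N^2$ is bounded along a subsequence, so are the values. Both equivalences follow. ∎

## 5 An explicit use case

### 5.1 Definition of the use case

Consider on/off loads with $I=\{0,1\}$, $p(t,i,z)=i$, $c=g=0$ and $L(a)=a^2/2$. Assume that $0<r<1$ and $r'\ne0$ a.e., so that (NR) holds. A feasible pair gives mass $r(t)$ to mode 1. Jensen's inequality gives
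$$V_0=\int_0^T\Big(\frac{(r')_+^2}{2(1-r)}+\frac{(r')_-^2}{2r}\Big)dt,$$
the infimum being attained by intensities independent of $z$.

The *cost of the tolerance* $\ell>0$, denoted by $\mathcal C(\ell)$, is the infimum of $\liminf_N\mathbb E\,\mathcal G_N$ over all sequences of controls such that
$$\mathbb E\int_0^T\operatorname{dist}(\xi_t,[-\ell,\ell])^2dt\to0 .$$

### 5.2 Results

**Theorem 5.1.** *In this use case, $\mathcal C(\ell)=+\infty$ for $\ell\le\frac12$, and*
$$\mathcal C(\ell)=\frac4{2\ell-1}\,V_0\qquad\text{for }\tfrac12<\ell\le1 .$$
*In particular, $\mathcal C(1)=4V_0$.*

*Proof.* Apply Theorem 3.1 and Proposition 4.1 with $W=\operatorname{dist}(\cdot,[-\ell,\ell])^2$, and let $\varepsilon_0\to0$ along a diagonal sequence. This shows that $\mathcal C(\ell)$ is the infimum of $\mathcal G$ over admissible triples whose laws $\rho_t$ are supported in $[-\ell,\ell]$.

Translate this interval to $[0,1+y]$, where $y:=2\ell-1$. Fix $t$ with $r'=r'(t)>0$; the case $r'<0$ is symmetric. Since $v_t=-r'\ne0$, (2.4) shows that $\rho_t$ has a density $\rho$. Let $\varphi^+(e):=\rho(e)\langle\alpha_1(t,\cdot,e),m_t\rangle$ be the upward flux, and let $\varphi^-$ be the downward flux. Then (2.4) reads
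$$r'\rho(e)=\int_{e-1}^e\varphi^+-\int_e^{e+1}\varphi^- .\tag{5.1}$$
Taking $e>1+y$ shows that $\varphi^+$ vanishes a.e. outside $[0,y]$. Integrating (5.1) gives $\int\varphi^+\ge r'$. This is impossible if $y\le0$.

Now let $0<y\le1$ and $\Psi(e):=\int_0^e\varphi^+$. On $[0,y]$, (5.1) gives $r'\rho\le\Psi$. By Jensen's inequality in $z$ and then the Cauchy–Schwarz inequality, the running cost is at least
$$\frac1{2(1-r)}\int_0^y\frac{(\varphi^+)^2}\rho\ \ge\ \frac{2r'}{1-r}\int_0^y\big((\sqrt\Psi)'\big)^2\ \ge\ \frac{2r'\,\Psi(y)}{(1-r)\,y}\ \ge\ \frac4y\cdot\frac{r'^2}{2(1-r)} .$$

Equality holds with $\varphi^-=0$ and
$$\Psi(e)=r'\min\{1,(e_+/y)^2\},\qquad r'\rho(e)=\Psi(e)-\Psi(e-1).$$
This corresponds to the intensity
$$\alpha_1=\frac{2r'}{(1-r)\,e}\,1_{\{0<e<y\}}\quad\text{in mode }0.$$
Its average under $\rho$ is $r'/(1-r)$, the optimal MFC intensity. The resulting triple is therefore admissible, and integrating in time concludes the proof. ∎

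In this example the mean field trajectory is unchanged. The whole excess cost comes from the fast variation of the intensities.

## A Appendix

### A.1 A duality formula

**Lemma A.1.** *Let $a_j=\sum_\sigma\pi_t(\sigma)\hat\alpha_j(\cdot,\sigma)$ and $\chi$ be as in Definition 4.1. Then $\mathrm{CE}(a,\chi)$ has a solution $\hat m$. For each $t$ and each $C^1$ function $\varphi(t,\cdot)$ with values in $[0,1]$, there is an extension $\varphi:[0,t]\times\mathcal X\to[0,1]$ with the following property. Every solution $m$ of $\mathrm{CE}(a',\chi')$, with $a',\chi'\in L^1(m_s\,ds)$, satisfies*
$$\langle\varphi(t),m_t-\hat m_t\rangle=\int_0^t\Big\langle\sum_j(a'_j-a_j)\nabla_j\varphi-(\chi'-\chi)\varphi,\ m_s\Big\rangle ds.\tag{A.1}$$

*Proof.* Let $\hat m$ be the law of the PDMP with intensities $a$, killed at rate $\chi$. Set
$$\varphi(s,x):=\mathbb E_{s,x}\big[\varphi(t,X_t)1_{\{\text{alive at }t\}}\big].$$
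Conditioning on the first jump gives a linear integral equation along the flow of $b$. Picard iteration shows that $\varphi$ and $\partial_z\varphi$ are continuous and that $\varphi$ is Lipschitz in time. For a.e. $s$,
$$\partial_s\varphi+b\,\partial_z\varphi+\sum_ja_j\nabla_j\varphi-\chi\varphi=0.$$
After mollification in time, $\varphi$ can be used as a test function in both continuity equations. Subtracting them gives (A.1). ∎

### A.2 Proof of Lemma 4.1

**Step 1. Smoothing in $e$.** Convolve $\rho_t$ and $\alpha_j\rho_t$ with the kernel $\exp(-|e|/s)/(2s)$. Equation (2.2) is preserved, because it is linear in these measures and invariant under translation. The quantities $m$, $\bar\alpha$ and $v$ are unchanged. By Jensen's inequality, $\mathcal G$ does not increase. The penalty changes by $o(1)$ as $s\to0$.

We may thus fix $s$ and assume that $\rho_t$ has a density satisfying
$$\rho_t(e')\le\exp(|e-e'|/s)\,\rho_t(e).\tag{A.2}$$
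For a.e. $t$, the densities on both sides of (2.4) are then continuous, so they agree at every $e$. From now on, $C$ may depend on $s$.

**Step 2. Truncation.** For an integer $n\ge2$, take $R=n$, $\theta=1/n$, and cells $C_\sigma:=[\sigma-\frac\theta2,\sigma+\frac\theta2)$. Call $t$ *good* if $\int e^2d\rho_t\le n$.

For good $t$, we have $\Gamma_t:=\rho_t(\bigcup_\sigma C_\sigma)\ge1-\theta$, and we set $\pi_t(\sigma):=\rho_t(C_\sigma)/\Gamma_t$. For other $t$, take $\pi_t(\sigma)$ proportional to $\exp(-|\sigma|)$. By (A.2), $\pi$ is bounded below by a positive constant depending on $n$ and $s$.

The measure of the set of bad times tends to $0$, and at these times $\pi_t$ has a uniformly bounded second moment. Since $\omega$ is Lipschitz, (c) holds for large $n$.

Set $\tilde\alpha_j:=\alpha_j\wedge n$ for good $t$ and $e\in\bigcup_\sigma C_\sigma$, and $\tilde\alpha_j:=0$ otherwise. Define
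$$\alpha^S_j(t,x,\sigma):=\frac1{\pi_t(\sigma)}\int_{C_\sigma}\tilde\alpha_j\,d\rho_t\le n,\qquad d_j:=\int(\alpha_j-\tilde\alpha_j)\,d\rho_t,\qquad\chi_0:=\sum_jd_j .$$
Then $\varepsilon_n:=\|\chi_0\|_{L^1(m_tdt)}\to0$. Jensen's inequality and the bound $L(\Gamma a)\le\Gamma L(a)$ for $\Gamma\le1$ give
$$\sum_\sigma\pi_t(\sigma)L(\alpha^S_j)\le\int L(\alpha_j)\,d\rho_t.\tag{A.3}$$

**Step 3. Regular rates.** Let $0<\varepsilon'\le1/n$. Choose $C^1$ functions $0\le\hat\alpha_j\le n$ and $\chi\ge0$ such that
$$\sum_{j,\sigma}\|\hat\alpha_j(\cdot,\sigma)-\alpha^S_j(\cdot,\sigma)\|_{L^1(m_tdt)}+\|\chi-\chi_0\|_{L^1(m_tdt)}\le\varepsilon'.$$
Apply (A.1) with $(a',\chi')=(\bar\alpha,0)$. Up to terms of total integral at most $\varepsilon'$, the integrand is
$$\sum_jd_j\nabla_j\varphi+\chi_0\varphi=\sum_jd_j\,\varphi(x^j)\in[0,\chi_0].$$
Hence $-\varepsilon'\le\langle\varphi(t),m_t-\hat m_t\rangle\le\varepsilon_n+\varepsilon'$ whenever $0\le\varphi(t,\cdot)\le1$. Write $\hat m_t\wedge m_t=f(t,\cdot)\,m_t$, with $f$ Borel and $0\le f\le1$. We obtain
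$$\|\hat m_t-fm_t\|\le\varepsilon',\qquad\langle1-f,m_t\rangle\le\varepsilon_n+\varepsilon'.\tag{A.4}$$
This gives the second part of (a) for large $n$. The first bound in (A.4) is the reason for retiring agents: it can be made arbitrarily small at fixed $n$.

**Step 4. Exact invariance.** For $\sigma\in S\setminus\{R\}$, let $h_\sigma$ be the extension to $\mathbb R$ of the indicator of $\{\sigma'\in S:\sigma'>\sigma\}$. Set
$$J(\sigma):=\sum_{\sigma',j}\pi_t(\sigma')\big\langle\hat\alpha_j(\cdot,\sigma')\big(h_\sigma(\sigma'+\Delta_j)-h_\sigma(\sigma')\big),\hat m_t\big\rangle,$$
$$G^+(t,\sigma):=\frac{J(\sigma)_-+\varepsilon'}{\pi_t(\sigma)},\qquad G^-(t,\sigma+\theta):=\frac{J(\sigma)_++\varepsilon'}{\pi_t(\sigma+\theta)} .$$
These rates lie between two positive constants. Moreover,
$$\pi_tQ_t[\hat m_t]h_\sigma=J(\sigma)+J(\sigma)_--J(\sigma)_+=0.$$
The functions $h_\sigma$ and the constants span $\mathbb R^S$, so (a) holds.

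Define $J^0$, $G^{0,\pm}$, $w^0$ and $\mathcal E^0$ by the same formulas, with $(\alpha^S,fm_t,0)$ in place of $(\hat\alpha,\hat m_t,\varepsilon')$. At fixed $n$, all these quantities are bounded. By Step 3,
$$\int_0^T\sum_\sigma\pi_t(\sigma)\,|\mathcal E(t,\sigma,\hat m_t)-\mathcal E^0(t,\sigma)|^2dt\le C_n\varepsilon'.$$
By (A.3) and (A.4), (b) holds with error $C_n\varepsilon'$. Choose $\varepsilon'$ so that $C_n\varepsilon'\le1/n$. It remains to prove that $\int\sum_\sigma\pi_t(\sigma)(\mathcal E^0)^2dt\to0$ as $n\to\infty$.

**Step 5. The defect.** Let $F:=\alpha-f\tilde\alpha$, so that $0\le F_j\le\alpha_j$. By (A.4) and dominated convergence in measure, $F\to0$ in $L^2(m_t\otimes\rho_t\,dt)$.

For a function $\psi(t,x,e)$ with values in $\mathbb R^I$, set
$$[\psi](t,\sigma)^2:=\int_{|e-\sigma|\le B+2}\big\langle|\psi(t,\cdot,e)|^2,m_t\big\rangle\,de .$$
Fix a good $t$. By (A.2), $\pi_t(\sigma)=\theta\rho_t(\sigma)(1+O(\theta))$. Hence, for $S'\subset S$,
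$$\sum_{\sigma\in S'}\pi_t(\sigma)[\psi](t,\sigma)^2\le C\int_{\operatorname{dist}(e,S')\le B+2}\big\langle|\psi|^2,m_t\big\rangle\,d\rho_t.\tag{A.5}$$

Let $e_\sigma:=\sigma+\theta/2$, and let $\sigma(e)$ be the centre of the cell containing $e$. Note that $h_\sigma(\sigma(e))=1_{\{e\ge e_\sigma\}}$. Identity (2.4) at the level $e_\sigma$ gives
$$\begin{aligned}J^0(\sigma)+v_t\rho_t(e_\sigma)={}&\sum_j\iint f\tilde\alpha_j\big(h_\sigma(\sigma(e)+\Delta_j)-1_{\{e+\Delta_j\ge e_\sigma\}}\big)\,dm_t\,d\rho_t\\&-\sum_j\iint F_j\big(1_{\{e+\Delta_j\ge e_\sigma\}}-1_{\{e\ge e_\sigma\}}\big)\,dm_t\,d\rho_t .\end{aligned}$$
The first integrand vanishes unless $|e+\Delta_j-e_\sigma|\le\theta$. The second vanishes unless $|e-e_\sigma|\le B$. By (A.2) and the Cauchy–Schwarz inequality,
$$|J^0(\sigma)+v_t\rho_t(e_\sigma)|\le C\rho_t(e_\sigma)\big([F]+\theta^{1/2}[\alpha]\big),$$
where the brackets may be evaluated at either $\sigma$ or $\sigma+\theta$.

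For $|\sigma|<R$, we have $w^0(\sigma)=\theta\big(J^0(\sigma)_--J^0(\sigma-\theta)_+\big)/\pi_t(\sigma)$. Therefore
$$|w^0-v_t|\le C\big([F]+\theta^{1/2}[\alpha]+\theta\big)\qquad\text{for }|\sigma|<R.$$
Also, $\theta(G^{0,+}+G^{0,-})\le C(1+[\alpha])$ on all of $S$. It follows that
$$\mathcal E^0\le C[F]+C\big(\theta^{1/2}+1_{\{|\sigma|>R-B\}}\big)\Big(1+[\alpha]+\sum_j\langle\alpha^S_j,m_t\rangle\Big).$$
At bad times, $\mathcal E^0=|v_t|\le B$. Use (A.5) for the brackets, and Jensen's inequality on each cell for $\alpha^S$. We get
$$\begin{aligned}\int_0^T\sum_\sigma\pi_t(\sigma)(\mathcal E^0)^2dt\le{}&B^2\operatorname{Leb}\{t\text{ bad}\}\\&+C\iiint\Big(|F|^2+\big(\tfrac1n+1_{\{|e|>n-2B-2\}}\big)(1+|\alpha|^2)\Big)dm_t\,d\rho_t\,dt .\end{aligned}$$
The right-hand side tends to $0$. This proves (d) for large $n$. ∎
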